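# A Theory of Persistent Lower Bounds for Universal Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke and Wang showed that all data processes admit universal online learning under a binary concept class exactly when the class has no infinite VCL tree. Their lower bound defeats the learner at a very sparse sequence of horizons. We ask when, and how badly, a learner who knows the law of the process can be defeated at *all* large horizons.

A linear number of mistakes can be forced at all large horizons if and only if the class shatters an infinite set. Otherwise every process can be learned, in expectation, along a sequence of horizons fixed in advance. More generally, we characterize every superlogarithmic rate by a tree. The attainable rates obey a zero–one law: a class that forces $2^{(\log n)^a}$ mistakes for some $a>0$ also forces $n/2^{(\log n)^\varepsilon}$ mistakes for every $\varepsilon>0$. Neither end of this gap can be made polylogarithmic. Below the gap every power of $\log n$ with exponent above one occurs, and above it there is an infinite hierarchy. We also extend the linear characterization and the gap to the agnostic case.

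## 1 Introduction

Learnability is an asymptotic notion, so its failure can mean two things. The learner's error may be large infinitely often, or it may be large from some time on. This paper studies the second kind of failure in online learning under data processes (Hanneke, 2021). In this model a stochastic process $\mathbb X=\{X_t\}$, with arbitrary dependence, supplies the instances. The learner predicts the label of $X_t$ and is then told the correct one. Labels come from a target realizable by a concept class $\mathcal H$. Writing $M_n$ for the number of mistakes in $n$ rounds, consistency means that $M_n/n\to0$ almost surely.

Hanneke and Wang (2024, Theorem 9) proved that every process has a rule consistent for all targets if and only if $\mathcal H$ has no infinite VCL tree. Their hard process lists the nodes of such a tree in breadth-first order. The learner is in difficulty only at the nodes on the target's own branch, which is one node per level. The argument therefore gives $\limsup M_n/n>0$, but it allows the learner to recover completely between these nodes. We call a lower bound *persistent* if it holds at every sufficiently large horizon, and we ask:

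- For which concept classes can a process keep the average error of every rule bounded away from zero?
- For the remaining classes, how many mistakes can be forced persistently?
- Does randomness in the process, or noise in the labels, change the answers?

The first question is decided by infinite shattered sets, which are strictly stronger than infinite VCL trees. The answer to the second is less expected, because persistent lower bounds amplify themselves. If some process forces $n^{0.01}$ mistakes at all large horizons, then some deterministic sequence forces $n^{0.99}$. However, $\log^2 n$ does not in general amplify to $\log^3 n$, and $n^{0.99}$ does not amplify to $n/\log n$. All of this happens among classes with an infinite VCL tree, which the usual notion of consistency does not distinguish.

Section 3 gives examples. Section 4 characterizes persistent lower bounds and answers the first question. Section 5 proves the amplification theorem and its limits, and Section 6 treats the agnostic case.

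### 1.1 More Related Work

The closest work after Hanneke and Wang (2024) is Hanneke and Wang (2026). For an instance sequence known in advance, they show that the optimal universal mistake rate is bounded, logarithmic, or not sublinear. They also extend their learnability criterion to known processes. Using an example of Bousquet et al. (2021), they note that a class can be unlearnable without shattering an infinite set. Our Theorem 5 shows that the failure of such a class is always intermittent. Voitovych et al. (2026) give finite-horizon bounds for VC classes under processes that the learner can simulate.

For a fixed horizon, trees of realizable labelings go back to Ben-David, Kushilevitz and Mansour (1997), and Hanneke, Moran and Shafer (2023) proved a trichotomy of rates. Our branching trees are an infinite, quantitative version of the level-constrained branching trees of Hanneke, Raman, Shaeiri and Subedi (2024). Hanneke and Shaeiri (2026) use a bottom-up pigeonhole argument to turn a finite Littlestone tree on few instances into a tree with one instance per level. Our amplification also works bottom-up. The additional difficulty is to preserve the levels near the root however deep the tree is.

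For a fixed set of binary sequences, the distinction between $\liminf$ and $\limsup$ prediction error corresponds to that between Hausdorff and packing dimension (Fortnow and Lutz, 2005; Athreya et al., 2007). The deterministic part of Theorem 4 is accordingly an analogue of Frostman's lemma.

Theorem 5 relies on the dichotomy of Rosenthal (1974). Related regularity results for families without independent subsequences include fragmentability (Glasner and Megrelishvili, 2012), finite bracketing (van Handel, 2013), and Bourgain's theorem that measures on Rosenthal compacta are separable (see Marciszewski and Plebanek, 2012). Lemma 11 adapts these ideas to targets that are realizable only along the sample paths of a process.

## 2 Preliminaries and Main Results

**Model Setting.** We use the model of Hanneke and Wang (2024). The space $\mathcal X$ is separable and metrizable, with its Borel $\sigma$-algebra, and $\mathcal H$ is a nonempty set of measurable functions $\mathcal X\to\{0,1\}$. No further measurability assumption is needed. A rule computes $\hat Y_t$ measurably from $(X_{\le t},Y_{<t})$. It may depend on $\mathcal H$ and on the law of $\mathbb X$. Rules are deterministic outside Section 6, but all our lower bounds also hold for randomized rules.

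Logarithms are in base 2. We write $\log^{(r)}$ and $\mathrm{tw}_r$ for the $r$-fold iterates of $\log$ and of $z\mapsto2^z$; both are the identity when $r=0$. An infinite set is *shattered* if all its finite subsets are.

**Definition 1.** A *target* for $\mathbb X$ is a measurable $f:\mathcal X\to\{0,1\}$ such that, almost surely, each finite prefix of $\{(X_t,f(X_t))\}_t$ agrees with some $h\in\mathcal H$. The set of targets is $\mathcal F$. For a given rule, $M_n=M_n(f)$ counts the mistakes in the first $n$ rounds when $Y_t=f(X_t)$.

A *rate* is a nondecreasing $R:\mathbb N\cup\{0\}\to[0,\infty)$ with $R(n)/\log n\to\infty$. Formulas for rates are meant for large $n$.

**Definition 2.** The class $\mathcal H$ *forces* $R$ under $\mathbb X$ if for every rule there is a target with
$$\Pr\Big[\liminf_{n\to\infty}M_n/R(n)>0\Big]>0 .$$
It *forces* $R$ if it does so under some process.

Thus $\mathcal H$ does not force $R$ exactly when every process has a rule with $\liminf M_n/R(n)=0$ almost surely for every target.

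**Definition 3.** A *label tree* is a sequence $x\in\mathcal X^{\mathbb N}$ together with a nonempty prefix-closed set $T\subseteq\{0,1\}^*$ without leaves, such that each $s\in T$ equals $(h(x_1),\dots,h(x_{|s|}))$ for some $h\in\mathcal H$. Let $\mathrm{br}(s)$ be the number of proper prefixes of $s$ that have both children in $T$. The tree is *$R$-branching* if, for some integer $\kappa\ge1$,
$$\mathrm{br}(s)\ge R(|s|)/\kappa-\kappa\qquad\text{for all }s\in T .$$

Our first two theorems characterize the persistent lower bounds.

**Theorem 4.** For every class $\mathcal H$ and rate $R$, the following are equivalent:

1. $\mathcal H$ forces $R$.
2. $\mathcal H$ forces $R$ under a deterministic sequence.
3. $\mathcal H$ has an $R$-branching tree.

**Theorem 5.** The following are equivalent:

1. $\mathcal H$ shatters no infinite set.
2. $\mathcal H$ does not force the rate $n$.
3. For every process and every infinite $\mathcal N_0\subseteq\mathbb N$, there are a rule and an infinite $\mathcal N\subseteq\mathcal N_0$ such that $\lim_{n\in\mathcal N}\mathbb E[M_n(f)]/n=0$ for every target $f$.

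The next theorem is our main result.

**Theorem 6 (Amplification).** Let $\mathcal H$ be any class and let $\varepsilon\in(0,1)$.

1. If $\mathcal H$ forces $2^{(\log n)^a}$ for some $a\in(0,1)$, then it forces $n/2^{(\log n)^\varepsilon}$.
2. If $r\ge1$ and $\mathcal H$ forces $n/(\log^{(r)}n)^c$ for some $c>0$, then it forces $n/2^{(\log^{(r+1)}n)^\varepsilon}$. In particular, it forces $n/(\log^{(r)}n)^{c'}$ for every $c'>0$.

Amplification does not apply to polylogarithmic rates, and it does not lead from one value of $r$ to the next.

**Theorem 7.** Each of the following holds for some class on a countable space.

1. Given $p>1$, the class forces $\log^p n$, but does not force $\log^q n$ for any $q>p$.
2. The class forces $\log^p n$ for all $p>1$, but does not force $2^{(\log n)^a}$ for any $a\in(0,1)$.
3. Given $r\ge0$, the class forces $n/\sqrt{\log^{(r)}n}$, but does not force $n/(\log^{(r+1)}n)^c$ for any $c>0$.

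In particular, the best polynomial exponent of a persistent lower bound is always $0$ or $1$.

**Corollary 8.** Every class satisfies exactly one of the following.

- **(A)** It shatters an infinite set and forces $n$.
- **(B)** It does not force $n$, but forces $n/2^{(\log n)^\varepsilon}$ for every $\varepsilon\in(0,1)$.
- **(C)** Every process has a rule such that, for every target and every $a>0$, almost surely $M_n\le2^{(\log n)^a}$ for infinitely many $n$.

## 3 Examples

The first family separates infinite VCL trees from infinite shattered sets. It also supplies all the classes in Theorem 7.

**Example 1.** Let $G:\mathbb N\to\mathbb N$ be strictly increasing with $G(k)\ge2k$, and put
$$g(j)=|\{k\ge1:G(k)\le j\}|. \tag{1}$$
Then $g(j)<j$, and for $k\ge1$ we have $g(j)\ge k$ if and only if $j\ge G(k)$. The instances are the pairs $(j,u)$ with $j\ge1$ and $u\in\{0,1\}^{g(j)}$. The class $\mathcal H_G$ consists of the concepts
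$$h_\theta(j,u)=\theta_j\cdot\mathbb I[u\text{ is a prefix of }\theta],\qquad\theta\in\{0,1\}^{\mathbb N}.$$
To read bit $j$ of $\theta$, an instance must guess its first $g(j)$ bits.

This class has an infinite VCL tree. Given $v\in\{0,1\}^k$, the extensions of $v$ shatter the $k$ instances $(j,v_{\le g(j)})$ with $k<j\le2k$. Each labeling determines a prefix of length $2k$, from which the construction repeats.

It shatters no infinite set. Given $(j,u)$, all but finitely many instances $(j',u')$ have $|u'|\ge j$. The label $1$ on such an instance determines the label of $(j,u)$.

Now list the instances in blocks of increasing $j$, and let $T$ contain all realizable label strings. Every branch has one branching node in each block, so
$$\mathrm{br}(s)\ge j\quad\text{whenever }|s|\ge j2^{g(j)}. \tag{2}$$
Taking $j=\lfloor n2^{-g(n)}\rfloor$ gives $\mathrm{br}(s)\ge n2^{-g(n)}-1$ for $|s|=n\ge1$.

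The next example shows that no rate of convergence can be added to Theorem 5.

**Example 2.** Place the classes $\mathcal H_G$, for all $G$, on disjoint parts of $\mathbb N^{\mathbb N}\times\mathbb N\times\{0,1\}^*$, and extend each concept by zero. A shattered set lies in one part, so it is finite. Given a rate $R(n)=o(n)$, a sufficiently fast $G$ has $2^{g(n)}\le n/R(n)$ for large $n$. Hence the union forces every sublinear rate, but does not force $n$.

Finally, amplification can be seen directly in a special case.

**Example 3.** For $G(k)=4^k$, the bound (2) gives the rate $n^{2/3}$. The adversary does better by discarding most instances. Restrict $\theta$ to vanish outside the positions $2^{i^2}$, $i\ge1$. In block $i$, present only those $(2^{i^2},u)$ for which $u$ is a prefix of such a $\theta$. Since $|u|\le i^2/2$, at most $\sqrt{2\log i}$ bits of $u$ are free. Block $i$ therefore has at most $2^{\sqrt{2\log i}}$ instances and still contains a branching node. This forces $n/2^{\sqrt{2\log n}}$.

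## 4 Sufficient and Necessary Condition for a Persistent Lower Bound

Theorem 4 follows from the next two lemmas. The *random walk* on a label tree starts at the root and tosses a fair coin at each branching node. It passes through $s\in T$ with probability $\pi(s)=2^{-\mathrm{br}(s)}$.

**Lemma 9.** If $(x,T)$ is $R$-branching, then $\mathcal H$ forces $R$ under $x$, even against randomized rules.

*Proof.* Draw the label sequence $y$ by the random walk. The mistake indicators at successive branching nodes are independent fair bits. By the strong law of large numbers, $\liminf M_n/R(n)\ge1/(2\kappa)$ almost surely. By Fubini's theorem, some fixed branch $y$ has this property almost surely over the rule's randomness. Set $f(x_t)=y_t$, and $f=0$ elsewhere. This is well defined by realizability, and it is a measurable target. ∎

**Lemma 10.** If $\mathcal H$ has no $R$-branching tree, then every process has a rule with $\liminf M_n/R(n)=0$ almost surely for every target.

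*Proof sketch.* Suppose first that the sample path is known. For each $\kappa$, a game argument gives a predictor $a_\kappa$ whose mistake count falls below $R(n)/\kappa-\kappa$ at some horizon $n$. These predictors depend on future instances. We therefore compute their weighted majority vote and take its conditional expectation given $X_{\le t}$. Conditioning in this way is borrowed from Algorithm 1 of Hanneke and Wang (2024). It costs a constant factor and an additive $O(\log n)$. The full proof is in Appendix A.1.

### 4.1 The Linear Rate

For the linear rate, a countable set of fixed functions suffices as experts, and the good horizons do not depend on the target. Put
$$d_n(f,f')=\frac1n\sum_{t=1}^n\Pr[f(X_t)\ne f'(X_t)].$$

**Lemma 11.** Suppose $\mathcal H$ shatters no infinite set. For every process and every infinite $\mathcal N_0\subseteq\mathbb N$, there are targets $e_1,e_2,\dots$ and an infinite $\mathcal N\subseteq\mathcal N_0$ such that
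$$\inf_i\ \limsup_{n\in\mathcal N}\ d_n(f,e_i)=0\qquad\text{for every target }f .$$

*Proof sketch.* We cover $\mathcal F$ by countably many sets whose $d_n$-diameter is small along an ultrafilter, and then diagonalize. If no such cover exists, we construct a binary tree of targets in which a constant fraction of sibling pairs disagree at a common round. Rosenthal's theorem then extracts an infinite shattered set from one sample path. See Appendix A.2.

Recall the weighted majority algorithm (Littlestone and Warmuth, 1994), with initial weights $1/(i(i+1))$ that are halved on each error. If expert $i$ makes $M_n^{(i)}$ mistakes, the algorithm satisfies
$$M_n\le3M_n^{(i)}+3\log(i(i+1))\qquad\text{for all }i,n. \tag{3}$$

*Proof of Theorem 5.* Lemma 11 and (3) give $1\Rightarrow3$, and Fatou's lemma gives $3\Rightarrow2$. An infinite shattered set yields a label tree with $T=\{0,1\}^*$, so Lemma 9 gives $2\Rightarrow1$. ∎

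These rules must in general depend on the process. If $\mathcal H$ has an infinite Littlestone tree, every fixed rule errs in all rounds along some branch.

## 5 Concept Classes with No Infinite Shattered Set

We now turn to the sublinear rates. The following lemma carries out the thinning of Example 3 in an arbitrary label tree.

**Lemma 12 (Narrowing).** Let $(x,T)$ be a label tree with $\mathrm{br}(s)\ge Q(|s|)$ for all $s\in T$, where $Q(n)\to\infty$. Let $n_1<n_2<\cdots$ be positive integers, and let $g:\mathbb N\to\mathbb N\cup\{0\}$ be nondecreasing and unbounded with $g(j)<j$. Suppose that for all large $k$,
$$\frac{Q(n_k)}2\ \ge\ n_{k-1}+k+\sum_{j>k:\ g(j)<k}\log\frac{2n_j}{Q(n_j)}. \tag{4}$$
Then there are a constant $C$ and a label tree on a subsequence of $x$ in which every string of length $n\ge1$ has $\mathrm{br}(s)\ge n2^{-g(n)}-C$.

*Proof sketch.* From each block $(n_{j-1},n_j]$ we keep at most $2^{g(j)}$ instances, on which every surviving string must branch. We process the blocks backwards, starting with the measure $\pi$. In block $j$ we choose one popular branching coordinate for each prefix of length $n_{g(j)}$. We then condition on branching at that coordinate, separately under each such prefix.

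This conditioning does not increase the mass of prefixes of length at most $n_{g(j)}$. Level $k$ therefore pays only for the finitely many blocks with $g(j)<k$, which gives the sum in (4). Many coordinates are chosen in block $j$, but the binary subtree extracted at the end meets at most $2^{g(j)}$ of the prefixes. See Appendix A.3.

Theorem 6 follows by choosing $n_k$ to be a tower of fixed height (Appendix A.4).

*Proof of Corollary 8.* Suppose neither (A) nor (B) holds. By Theorems 5 and 6, $\mathcal H$ forces none of the rates $2^{(\log n)^{1/i}}$ with $i\ge2$. Given a process, combine the corresponding rules by (3) to obtain (C). The cases are exclusive, since (C) rules out forcing $\sqrt n$. ∎

For Theorem 7 we need a quantity that no choice of process can improve. For $\mathcal H_G$ it is the growth of the iterates $G^{\circ k}$.

**Lemma 13.** Suppose $\mathcal H_G$ forces $R$. Let $N,F:\mathbb N\to\mathbb N$ satisfy $F(\ell)>\ell$ for large $\ell$, and
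$$F(\ell)+\ell^22^{-\ell}N(\ell)=o\big(R(N(\ell))\big). \tag{5}$$
Then for every large $\ell$ there is $m\in\mathbb N$ with $F^{\circ k}(\ell)\le2G^{\circ k}(m)$ for all $k$.

*Proof sketch.* A branching tree induces a distribution on $\theta$. If a typical prefix of length $i$ carries $\ell$ bits of information, then few instances guess it correctly. Most of the information in the labels must then come from the first $G(i)$ bits of $\theta$, which therefore carry at least $F(\ell)$ bits. We iterate this statement. Appendix A.5 gives the proof, and Appendix A.6 deduces Theorem 7.

## 6 Agnostic Case

Now the labels are arbitrary and the rule is randomized. Its coin in round $t$ is independent of $\mathbb X$, of $Y_{\le t}$ and of the earlier coins, taken together. As in Hanneke and Wang (2024), we compare with a fixed target $f$:
$$\mathrm{Reg}_n(f)=\sum_{t=1}^n\big(\mathbb I[\hat Y_t\ne Y_t]-\mathbb I[f(X_t)\ne Y_t]\big).$$
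The standard reduction to the realizable case works horizon by horizon, so it preserves the good horizons.

**Lemma 14.** For every deterministic rule $\mathcal A$ there is a randomized rule such that, for every process, target $f$ and label process, almost surely for all large $n$,
$$\mathrm{Reg}_n(f)\le C\sqrt{n\Big(\log\tbinom n{M_n}+\log n\Big)} .$$
Here $C$ is an absolute constant and $M_n$ counts the mistakes of $\mathcal A$ on the labels $f(X_t)$.

The proof, in Appendix A.7, combines the experts of Ben-David, Pál and Shalev-Shwartz (2009) with an aggregation method of Koolen and van Erven (2015).

**Theorem 15.** A class shatters no infinite set if and only if every process has a rule with $\liminf\mathrm{Reg}_n(f)/n\le0$ almost surely, for all targets and label processes.

In case (B), regret of order $n/2^{(\log n)^\varepsilon}$ can be forced at all large horizons, for every $\varepsilon\in(0,1)$. In case (C), every process has a rule such that, for all targets, label processes and $\varepsilon>0$, almost surely $\mathrm{Reg}_n(f)\le n^{1/2+\varepsilon}$ infinitely often.

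*Proof.* For the lower bounds take $Y_t=f(X_t)$ and apply Theorem 4 and Lemma 9. For the upper bounds apply Lemma 14 to the rules of Theorem 5 and Corollary 8. Use that $\log\binom nm=o(n)$ when $m=o(n)$, and that $\log\binom nm\le m\log n$. ∎

## References

- K. B. Athreya, J. M. Hitchcock, J. H. Lutz and E. Mayordomo. Effective strong dimension in algorithmic information and computational complexity. *SIAM J. Comput.*, 2007.
- S. Ben-David, E. Kushilevitz and Y. Mansour. Online learning versus offline learning. *Machine Learning*, 1997.
- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- O. Bousquet, S. Hanneke, S. Moran, R. van Handel and A. Yehudayoff. A theory of universal learning. *STOC*, 2021.
- L. Fortnow and J. H. Lutz. Prediction and dimension. *J. Comput. Syst. Sci.*, 2005.
- E. Glasner and M. Megrelishvili. Representations of dynamical systems on Banach spaces not containing $\ell_1$. *Trans. Amer. Math. Soc.*, 2012.
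- R. van Handel. The universal Glivenko–Cantelli property. *Probab. Theory Related Fields*, 2013.
- S. Hanneke. Learning whenever learning is possible: Universal learning under general stochastic processes. *JMLR*, 2021.
- S. Hanneke, S. Moran and J. Shafer. A trichotomy for transductive online learning. *NeurIPS*, 2023.
- S. Hanneke, V. Raman, A. Shaeiri and U. Subedi. Multiclass transductive online learning. *NeurIPS*, 2024.
- S. Hanneke and A. Shaeiri. A theory of adversary-directed online learning. arXiv:2612.00319, 2026.
- S. Hanneke and H. Wang. A theory of optimistically universal online learnability for general concept classes. *NeurIPS*, 2024. arXiv:2501.08551.
- S. Hanneke and H. Wang. Universal multiclass transductive online learning. *ICML*, 2026. arXiv:2605.30479.
- W. M. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.
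- N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.
- W. Marciszewski and G. Plebanek. On measures on Rosenthal compacta. *J. Math. Anal. Appl.*, 2012.
- H. P. Rosenthal. A characterization of Banach spaces containing $\ell^1$. *PNAS*, 1974.
- S. Voitovych, A. Shetty, N. Golowich and A. Rakhlin. Learning with simulators: No regret in a computationally bounded world. arXiv:2606.13576, 2026.

## A Omitted Proofs

For a fixed process, equip $\mathcal F$ with the pseudometric
$$\rho(f,f')=\sum_{t\ge1}2^{-t}\Pr[f(X_t)\ne f'(X_t)].$$
This is the $L^1$ distance for a probability measure on a countably generated $\sigma$-algebra. Hence $(\mathcal F,\rho)$ is separable, and all its subspaces are Lindelöf.

### A.1 Proof of Lemma 10

**A measurable tree of labels.** Choose a dense sequence $\phi_1,\phi_2,\dots$ in $\mathcal F$. For $x\in\mathcal X^{\mathbb N}$, let
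$$T_x=\{(\phi_i(x_1),\dots,\phi_i(x_n)):i\ge1,\ n\ge0\}.$$
For each string $s$, the set $\{x:s\in T_x\}$ is measurable. Almost surely $(\mathbb X,T_{\mathbb X})$ is a label tree. For a target $f$,
$$\Pr[(f(X_1),\dots,f(X_n))\notin T_{\mathbb X}]\le2^n\inf_i\rho(f,\phi_i)=0,$$
so its label sequence is almost surely a branch of $T_{\mathbb X}$.

**A known sample path.** A *predictor* is a map $a:\{0,1\}^*\to\{0,1\}$. Its number of mistakes on $s$ is $m(a,s)=|\{t\le|s|:a(s_{<t})\ne s_t\}|$. Fix $\kappa$ and a path $x$ for which $(x,T_x)$ is a label tree. We claim that there are an integer $D$ and a predictor $a$, vanishing on strings of length at least $D$, such that
$$\text{every }s\in T_x\text{ of length }D\text{ has a prefix }s'\text{ with }m(a,s')<R(|s'|)/\kappa-\kappa. \tag{6}$$

Let $W$ be the smallest set of pairs $(s,m)$ with these two properties:

- $(s,m)\in W$ if $s\notin T_x$ or $m<R(|s|)/\kappa-\kappa$.
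- $(s,m)\in W$ if, for some bit $y$, both $(sy,m)$ and $(s\bar y,m+1)$ lie in $W$, where $\bar y=1-y$.

Every member of $W$ has a finite derivation. A derivation of $(\emptyset,0)$ gives (6): set $a(s)=y$ wherever the second property is used, and set $a=0$ elsewhere.

Suppose instead that $(\emptyset,0)\notin W$. Whenever $(s,m)\notin W$, either some $(sy,m)$ is outside $W$, or both $(s0,m+1)$ and $(s1,m+1)$ are outside $W$. Grow a tree from the root, keeping one such child $sy$ in the first case and both children otherwise. Every node of this tree satisfies $(s,\mathrm{br}(s))\notin W$. The tree is therefore $R$-branching, contrary to the hypothesis. This proves the claim.

There are countably many pairs $(D,a)$, and (6) is a measurable condition on $x$. Let $a_\kappa$ come from the first pair, in a fixed enumeration, that satisfies (6) for $x=\mathbb X$. On the null set where there is none, put $a_\kappa\equiv0$.

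**The rule.** For each string $s$ define
$$Z(s)=\sum_{\kappa\ge1}2^{-\kappa-m(a_\kappa,s)},\qquad z_t(s)=\mathbb E[Z(s)\mid X_{\le t}],$$
fixing a version of each conditional expectation. Predict
$$\hat Y_t=\arg\max_{y\in\{0,1\}}z_t(Y_{<t}\,y),$$
with ties broken in favor of $0$.

We have $Z(\emptyset)=1$, $Z(sy)\le Z(s)$ and $Z(s0)+Z(s1)=\frac32Z(s)$. The same relations hold almost surely for $z_t$. In particular, a mistake in round $t$ implies $z_t(Y_{\le t})\le\frac34z_t(Y_{<t})$. Therefore
$$(4/3)^{M_t}z_t(Y_{\le t})\le(4/3)^{M_{t-1}}z_t(Y_{<t}).$$
Fix a target. Then $Y_{\le t}$, $M_{t-1}$ and $M_t$ are functions of $X_{\le t}$, so taking expectations gives
$$\mathbb E\big[(4/3)^{M_t}Z(Y_{\le t})\big]\le\mathbb E\big[(4/3)^{M_{t-1}}Z(Y_{<t})\big]\le\dots\le1 .$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely $(4/3)^{M_n}Z(Y_{\le n})\le n^2$ for all large $n$. For these $n$, and all $\kappa$ simultaneously,
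$$M_n\le3\big(m(a_\kappa,Y_{\le n})+\kappa+2\log n\big).$$
By (6), for each $\kappa$ there is $n_\kappa$ with $m(a_\kappa,Y_{\le n_\kappa})+\kappa<R(n_\kappa)/\kappa$. This implies $R(n_\kappa)>\kappa^2$, so $n_\kappa\to\infty$. Hence, for large $\kappa$,
$$\frac{M_{n_\kappa}}{R(n_\kappa)}\le\frac3\kappa+\frac{6\log n_\kappa}{R(n_\kappa)}\longrightarrow0 .\qquad∎$$

### A.2 Proof of Lemma 11

We use the following theorem of Rosenthal (1974). *Every sequence of $\{0,1\}$-valued functions on a set has a subsequence that either converges pointwise or is independent.* Independent means that any finitely many of the functions take every pattern of values at some point.

Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$ containing $\mathcal N_0$, and fix $\varepsilon>0$. Call $V\subseteq\mathcal F$ *small* if $\{n:\mathrm{diam}_{d_n}V\le\varepsilon\}\in\mathcal U$. Subsets of small sets are small. We show that $\mathcal F$ is a countable union of small sets.

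Let $O$ be the union of all $\rho$-open sets that are countable unions of small sets. By the Lindelöf property, $O$ is itself such a union. Suppose that $\mathcal K=\mathcal F\setminus O$ is nonempty. If $V$ is open and $V\cap\mathcal K$ is small, then $V$ is a countable union of small sets, so $V\subseteq O$. Thus no nonempty relatively open subset of $\mathcal K$ is small.

**A tree of targets.** We choose $f_u\in\mathcal K$ for $u\in\{0,1\}^*$, and rounds $t_1,t_2,\dots$. Start with any $f_\emptyset\in\mathcal K$. Given $t_1,\dots,t_k$ and all $f_u$ with $|u|=k$, let
$$V_u=\big\{f\in\mathcal K:\ \Pr[\exists i\le k:\ f(X_{t_i})\ne f_u(X_{t_i})]<4^{-k}\big\}.$$
These $2^k$ sets are nonempty and relatively open. Since $\mathcal U$ is an ultrafilter, there is a single $n$ at which they all have $d_n$-diameter greater than $\varepsilon$. Choose $f_{u0},f_{u1}\in V_u$ with $d_n(f_{u0},f_{u1})>\varepsilon$. By averaging, there is $t_{k+1}\le n$ for which
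$$D_k=2^{-k}\big|\{u\in\{0,1\}^k:f_{u0}(X_{t_{k+1}})\ne f_{u1}(X_{t_{k+1}})\}\big|$$
has expectation greater than $\varepsilon$.

By the reverse Fatou lemma, with positive probability $D_k>\varepsilon/2$ for infinitely many $k$. Since $\sum_k2^{k+1}4^{-k}<\infty$, almost surely there is $k_0$ such that
$$f_{uy}(X_{t_i})=f_u(X_{t_i})\quad\text{whenever }|u|\ge k_0,\ i\le|u|,\ y\in\{0,1\}. \tag{7}$$
Fix a sample path $x$ with both properties, on which every $f_u$ is realizable.

**An infinite shattered set.** For $\sigma\in\{0,1\}^{\mathbb N}$ put $\psi_k(\sigma)=f_{\sigma_{\le k}}(x_{t_k})$. For $i\le k$, the function $\psi_i$ depends only on $\sigma_{\le k}$. So if $D_k>\varepsilon/2$, then $\psi_{k+1}$ differs from each such $\psi_i$ on a set of uniform measure greater than $\varepsilon/4$.

By dominated convergence, the sequence of those $\psi_{k+1}$ with $k\ge k_0$ and $D_k>\varepsilon/2$ has no pointwise convergent subsequence. It therefore has an independent subsequence $(\psi_k)_{k\in I}$.

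Take a finite nonempty $I'\subseteq I$ and any pattern on it, attained at some $\sigma$. With $m=\max I'$, (7) gives $f_{\sigma_{\le m}}(x_{t_k})=\psi_k(\sigma)$ for all $k\in I'$. Since $f_{\sigma_{\le m}}$ is realizable on $x$, some concept has this pattern. The points $x_{t_k}$, $k\in I$, are thus distinct and shattered, a contradiction. Hence $\mathcal K=\emptyset$.

**The horizons and experts.** Apply the result with $\varepsilon=1,\frac12,\frac13,\dots$. This gives countably many nonempty small sets, each with its associated member of $\mathcal U$. Finite intersections of these members with $\mathcal N_0$ are infinite. So there is an infinite $\mathcal N\subseteq\mathcal N_0$ contained, up to finitely many elements, in each of them. Let $e_1,e_2,\dots$ list one element of each small set. For every target $f$ and every $j$, some $e_i$ then has $\limsup_{n\in\mathcal N}d_n(f,e_i)\le1/j$. ∎

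### A.3 Proof of Lemma 12

Choose $k_0\ge1$ such that $Q(n_k)>0$ and (4) hold for all $k>k_0$. For $j>k_0$ put
$$\gamma(j)=\max\{g(j),k_0\},\qquad q_j=Q(n_j)/2,\qquad\lambda_j=n_j/q_j .$$
Then $k_0\le\gamma(j)<j$, and $\lambda_j\ge2$ because $Q(n)\le n$. Let $L_k$ be the set of strings in $T$ of length $n_k$.

A *scheme of depth $J>k_0$* consists of sets $S_k\subseteq L_k$ for $k_0\le k\le J$, and sets of coordinates $W_j\subseteq(n_{j-1},n_j]$ for $k_0<j\le J$, such that:

- $|S_{k_0}|=1$ and $|W_j|\le2^{g(j)}$;
- $S_j$ consists of two extensions of each member of $S_{j-1}$, and these two differ at some coordinate in $W_j$.

We first construct a scheme of each depth $J$.

**Backward pass.** We define measures $\nu_j$ on $L_j$ for $j=J,J-1,\dots,k_0$. For $u\in L_k$ with $k\le j$, write $\nu_j(u)$ for the total mass of the extensions of $u$. We maintain two invariants:
$$\nu_j(L_j)\ge1-\sum_{j<i\le J}2^{-i}, \tag{8}$$
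$$\nu_j(u)\le\pi(u)\prod_{j<i\le J:\ \gamma(i)<k}\lambda_i\qquad(u\in L_k,\ k_0\le k\le j). \tag{9}$$
Both hold when $\nu_J$ is the random-walk distribution $\pi$ on $L_J$.

Suppose $\nu_j$ is given, with $j>k_0$. A coordinate in $(n_{j-1},n_j]$ *splits* $s\in L_{j-1}$ if two extensions of $s$ in the support of $\nu_j$ differ there. Call $s$ *rich* if at least $q_j$ coordinates split it.

A string that is not rich has at most $2^{q_j}$ extensions in the support. Also $|L_{j-1}|\le2^{n_{j-1}}$, and $\pi\le2^{-2q_j}$ on $L_j$. Since $j>k_0$, the conditions $\gamma(i)<j$ and $g(i)<j$ coincide. By (9) with $k=j$, and then (4), the total mass of the strings that are not rich is at most
$$2^{n_{j-1}}\cdot2^{q_j}\cdot2^{-2q_j}\prod_{i>j:\ g(i)<j}\lambda_i\ \le\ 2^{-j}. \tag{10}$$

For $v\in L_{\gamma(j)}$, let $w(v)$ be the $\nu_j$-mass of the rich strings in $L_{j-1}$ having $v$ as a prefix. Suppose $w(v)>0$. There are at most $n_j$ coordinates, and each rich string is split by at least $q_j$ of them. So there is a coordinate $c_j(v)$ such that the rich extensions of $v$ split by it have mass $w'(v)\ge w(v)/\lambda_j$. For these extensions $s$, set
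$$\nu_{j-1}(s)=\nu_j(s)\,\frac{w(v)}{w'(v)}.$$
Do this for every $v$ with $w(v)>0$, and give all remaining strings mass zero.

The total mass lost is that of the strings that are not rich, so (10) preserves (8). Next, $\nu_{j-1}(v)=w(v)\le\nu_j(v)$ for each $v\in L_{\gamma(j)}$. Hence no mass increases at levels $k\le\gamma(j)$. At levels $k>\gamma(j)$, masses increase by a factor of at most $\lambda_j$. This preserves (9).

**Forward pass.** By (8), $\nu_{k_0}$ is nonzero. Let $S_{k_0}$ consist of one string in its support. Suppose $S_{j-1}$ lies in the support of $\nu_{j-1}$. Each $s\in S_{j-1}$ is split by $c_j(v)$, where $v\in S_{\gamma(j)}$ is its prefix. Choose two extensions in the support of $\nu_j$ witnessing this, and let these extensions form $S_j$. Put $W_j=\{c_j(v):v\in S_{\gamma(j)}\}$. Then
$$|W_j|\le|S_{\gamma(j)}|=2^{\gamma(j)-k_0}\le2^{g(j)},$$
so we have a scheme of depth $J$.

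**The infinite tree.** There are finitely many schemes of each depth, and a truncation of a scheme is a scheme. König's lemma gives an infinite scheme. Let $x'$ be the subsequence of $x$ indexed by $\bigcup_jW_j$. Restrict the strings in $\bigcup_jS_j$ to these coordinates, and let $T'$ consist of all prefixes of the resulting strings. Each $W_j$ is nonempty, so $(x',T')$ is a label tree.

Every member of $S_i$, $i>k_0$, has a sibling that agrees with it up to coordinate $n_{i-1}$ and differs from it somewhere in $W_i$. Their first difference within $W_i$ is a branching node of $T'$. Thus a string of $T'$ passes a branching node in every block $W_i$ that it completes.

The blocks up to $W_j$ have total length at most $j2^{g(j)}$. Hence $\mathrm{br}(s)\ge j-k_0$ in $T'$ whenever $|s|\ge j2^{g(j)}$. For $|s|=n$, take $j=\lfloor n2^{-g(n)}\rfloor$. This proves the lemma with $C=k_0+1$, the case $j\le k_0$ being trivial. ∎

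### A.4 Proof of Theorem 6

We prove both parts together, taking $r=0$ and $c=1$ in part 1, and $a=\frac12$ in part 2. In either case $\mathcal H$ forces a rate $R$ that satisfies, for large $n$,
$$R(n)\ge2^{(\log n)^a}\qquad\text{and}\qquad R(n)\ge n/(\log^{(r)}n)^c .$$
Theorem 4 gives a label tree with $\mathrm{br}(s)\ge Q(|s|)$, where $Q=R/\kappa-\kappa$.

Choose an integer $K\ge2$ with $1/(K-1)\le\varepsilon$, and put
$$n_k=\mathrm{tw}_{r+3}(k^K),\qquad G(k)=\mathrm{tw}_{r+1}(k^{K-1}).$$
Define $g$ by (1). Then $g(j)<k$ if and only if $j<G(k)$, and $g(n)\le(\log^{(r+1)}n)^\varepsilon$ for large $n$.

We verify (4). For large $j$ we have $Q(n_j)\ge R(n_j)/(2\kappa)$, and so
$$\log\frac{2n_j}{Q(n_j)}\le\log(4\kappa)+c\log^{(r+1)}n_j\le2c\,\mathrm{tw}_2(j^K).$$
For large $k$ we also have
$$G(k)^{K+1}=2^{(K+1)\mathrm{tw}_r(k^{K-1})}\le\mathrm{tw}_{r+1}((k-1)^K).$$
The sum in (4) is therefore at most
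$$2c\,G(k)\,\mathrm{tw}_2\big(G(k)^K\big)\le\mathrm{tw}_2\big(G(k)^{K+1}\big)\le n_{k-1},$$
and the whole right side of (4) is at most $3n_{k-1}$.

For the left side,
$$\frac{\log\log R(n_k)}{\log\log n_{k-1}}\ge\frac{a\,\mathrm{tw}_{r+1}(k^K)}{\mathrm{tw}_{r+1}((k-1)^K)}\longrightarrow\infty .$$
Hence $Q(n_k)/n_{k-1}\to\infty$, and (4) holds for large $k$.

Lemma 12 now gives a branching tree for the rate $n/2^{(\log^{(r+1)}n)^\varepsilon}$, and Lemma 9 completes the proof. ∎

### A.5 Proof of Lemma 13

By Theorem 4, $\mathcal H_G$ has an $R$-branching tree. Write its instances as $x_t=(j_t,u_t)$, and put $Q=R/\kappa-\kappa$. By compactness, each infinite branch is the label sequence of some $h_\theta$. The lexicographically least such $\theta$ is a Borel function of the branch. Let $\mu$ be its law under the random walk.

Each label pattern on $x_1,\dots,x_n$ has $\mu$-probability at most $2^{-Q(n)}$. In particular $\mu$ has no atoms. Write $\mu[v]$ for the probability that $\theta$ extends $v$, and define
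$$\tau_\ell(\theta)=\min\{i:\mu[\theta_{\le i}]\le2^{-\ell}\},\qquad C_\ell(\theta)=|\{t\le N(\ell):\theta_{\le\tau_\ell}\text{ is a prefix of }u_t\}| .$$

As $\theta$ varies, the strings $\theta_{\le\tau_\ell(\theta)}$ form an antichain, and each has mass at most $2^{-\ell}$. At most one of them is a prefix of a given $u_t$, so $\mathbb E_\mu C_\ell\le2^{-\ell}N(\ell)$. Counting short strings also gives $\mu(\tau_\ell\le\ell/2)\le2^{1-\ell/2}$. By Markov's inequality and the Borel–Cantelli lemma, we can fix $\theta$ such that for all large $\ell$,
$$C_\ell\le\ell^22^{-\ell}N(\ell)\qquad\text{and}\qquad\tau_\ell>\ell/2. \tag{11}$$

Put $i=G(\tau_\ell)$, and consider the concepts $h_{\theta'}$ with $\theta'_{\le i}=\theta_{\le i}$. If $j_t\le i$, they all agree on $x_t$. If $j_t>i$, then $|u_t|=g(j_t)\ge\tau_\ell$, so they all label $x_t$ by $0$ unless $u_t$ extends $\theta_{\le\tau_\ell}$.

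These concepts therefore produce at most $2^{C_\ell}$ patterns in the first $N(\ell)$ rounds. By (5) and (11), for large $\ell$,
$$\mu[\theta_{\le i}]\le2^{C_\ell-Q(N(\ell))}\le2^{-F(\ell)} .$$
This says that $\tau_{F(\ell)}\le G(\tau_\ell)$. Since $F(\ell)>\ell$ and $G$ is increasing, the inequality can be iterated. Using (11) once more,
$$F^{\circ k}(\ell)\le2\tau_{F^{\circ k}(\ell)}\le2G^{\circ k}(\tau_\ell).$$
Take $m=\tau_\ell$. ∎

### A.6 Proof of Theorem 7

Each class has the form $\mathcal H_G$. If $G(k)\ge k^p$ for large $k$, then $g(j)\le j^{1/p}$ for large $j$. For large $n$, the integer $j=\lfloor(\frac12\log n)^p\rfloor$ then satisfies $j2^{g(j)}\le j\sqrt n\le n$. By (2) and Lemma 9, $\mathcal H_G$ forces $\log^pn$. This gives the lower bounds in parts 1 and 2.

**Part 1.** Let $G(k)=\lceil2k^p\rceil$, and suppose $\mathcal H_G$ forces $\log^qn$ with $q>p$. Choose $q'\in(p,q)$. Condition (5) holds for $N(\ell)=\lceil2^{\ell/2}\rceil$ and $F(\ell)=\lceil\ell^{q'}\rceil$. But $\log F^{\circ k}(\ell)\ge(q')^k\log\ell$, whereas $\log G^{\circ k}(m)=O(p^k)$ for fixed $m$. This contradicts Lemma 13.

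**Part 2.** Let $G(k)=\lceil2k^{1+\log k}\rceil$, and suppose $\mathcal H_G$ forces $2^{(\log n)^a}$. Condition (5) holds for $N(\ell)=\lceil2^{\ell/2}\rceil$ and $F(\ell)=\lceil2^{\ell^{a/2}}\rceil$. Since $\log G(G(\ell))=O(\log^4\ell)$, we have $F(\ell)\ge G(G(\ell))$ for large $\ell$. Thus
$$F^{\circ k}(\ell)\ge G^{\circ2k}(\ell)\ge2G^{\circ k}\big(G^{\circ(k-1)}(\ell)\big).$$
For any fixed $m$, this exceeds $2G^{\circ k}(m)$ when $k$ is large, contradicting Lemma 13.

**Part 3.** Let $G(k)=\mathrm{tw}_{r+1}(2k)$. Then $2^{g(n)}\le\sqrt{\log^{(r)}n}$ for large $n$, so Example 1 and Lemma 9 give the lower bound.

Suppose $\mathcal H_G$ forces $R(n)=n/(\log^{(r+1)}n)^c$. Put
$$N(\ell)=\mathrm{tw}_{r+2}\big(\lfloor\ell/(2c)\rfloor\big),\qquad F(\ell)=\lceil2^{-\ell}N(\ell)\rceil .$$
For large $\ell$ we have $F(\ell)>\ell$ and $R(N(\ell))\ge2^{-\ell/2}N(\ell)$, so (5) holds.

Also $\sqrt{F(\ell)}\ge\mathrm{tw}_{r+2}(\sqrt\ell)$ for large $\ell$, and $4G(i)\le\mathrm{tw}_{r+1}(4i)$ for all $i\ge1$. Iterating these two inequalities gives
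$$F^{\circ k}(\ell)\ge\mathrm{tw}_{(r+1)k}\big(\mathrm{tw}_k(\sqrt\ell)\big),\qquad4G^{\circ k}(m)\le\mathrm{tw}_{(r+1)k}(4m).$$
Once $\mathrm{tw}_k(\sqrt\ell)>4m$, these contradict Lemma 13. ∎

### A.7 Proof of Lemma 14

For a finite $J\subseteq\mathbb N$, expert $J$ runs $\mathcal A$ with its own past predictions as labels, and flips the output in the rounds belonging to $J$. Give it weight
$$w(J)=\sum_{n\ge\max(J\cup\{1\})}\frac1{n(n+1)^2}\binom n{|J|}^{-1}.$$
These weights sum to one.

Let $J_n$ be the set of rounds up to $n$ in which $\mathcal A$ errs on the labels $f(X_t)$. By induction on $t$, expert $J_n$ predicts $f(X_t)$ for all $t\le n$. With $L=\log\binom n{M_n}+\log n$, we have $\ln(1/w(J_n))=O(L)$ for $n\ge2$.

Let $\Delta_t(J)\in[-1,1]$ be our rule's loss in round $t$, averaged over its current coin, minus the loss of expert $J$. For $i\ge1$ put
$$P_t(J,i)=w(J)\,2^{-i}\prod_{s\le t}\big(1+2^{-i}\Delta_s(J)\big).$$
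In round $t$ the rule follows expert $J$ with probability proportional to $\sum_i2^{-i}P_{t-1}(J,i)$. Under this distribution $\Delta_t(J)$ has mean zero, so $\sum_{J,i}P_t(J,i)=1$ for all $t$.

Since $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$, the inequality $P_n(J,i)\le1$ gives
$$\sum_{t\le n}\Delta_t(J)\le2^{-i}n+2^i\big(\ln(1/w(J))+i\big)\qquad\text{for all }J,i,n .$$
Take $J=J_n$. As $L\le2n$, we can choose $i\ge1$ with $2^{-i}$ within a constant factor of $\sqrt{L/n}$. Then $i=O(\log n)$, and the right side is $O(\sqrt{nL})$.

Finally, the difference between the rule's realized and averaged cumulative losses is a martingale with bounded increments. By Azuma's inequality and the Borel–Cantelli lemma, it is almost surely at most $2\sqrt{n\ln n}$ for all large $n$. Adding the two bounds proves the lemma. ∎
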